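# Preferential growth, preferential pruning and the sign of degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose nodes gain and lose edges according to their degrees have been expected to become disassortative. We study this question rigorously in the Johnson–Marro–Torres model of neural development, with linear control of the mean degree and with multiple edges allowed. The two halves of the dynamics turn out to act in opposite directions. Suppose the mean degree is fixed and the stationary degree statistics have a deterministic large-network limit. Then any attachment rule with random pruning makes the centred degree-mixing matrix negative semidefinite in that limit, and any pruning rule with random growth makes it positive semidefinite. For increasing, at most linear attachment and for increasing nonlinear power-law pruning, we obtain the corresponding strict signs of Pearson's coefficient $r$ without assuming a limit. Finally, let both rules be power laws, with exponents $\alpha$ for growth and $\beta>\alpha-1$ for pruning, and let the mean degree $K$ grow as a small power of the network size. Started from a random graph, the network reaches a state, lasting for any polynomial time, in which
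$$Kr\to\frac{(\beta-1)^2-\alpha^2}{2(1+\beta-\alpha)(2+\beta-\alpha)}.$$
In particular, increasing pruning probabilities can produce assortative networks, contrary to what had been argued.

## 1. Introduction

The degrees of neighbouring nodes are correlated in most real networks. Social networks tend to be *assortative*, with positive correlations, and biological and technological ones *disassortative* [1]. Static explanations of the negative sign include the exclusion of multiple edges [2] and the greater entropy of disassortative ensembles [3]. A dynamical explanation has to say which microscopic rules produce which sign.

Johnson, Marro and Torres [4] proposed a general setting for this question, motivated by synaptic growth and pruning. A node chosen with weight $\pi(k)$, where $k$ is its degree, grows an edge to a random partner. A node chosen with weight $\sigma(k)$ loses a random edge. From simulations and a heuristic argument they concluded that such rules generate disassortativity, and that they cannot generate assortativity unless $\sigma$ is decreasing. The model has since been coupled to neural dynamics [5]. Its analysis has rested on a master equation that neglects the correlations. The difficulty is that the dynamics is not reversible and, for nonlinear $\sigma$, the equations for pairs of nodes involve triples, and so on.

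There are related results for other models. Berg, Lässig and Wagner [6] traced correlations in protein networks to the unequal roles of the two ends of a link, and noted that symmetric link dynamics gives none. Callaway *et al.* [7] showed that differences in node age make growing graphs assortative; see [8] for a recent extension. Britton, Lindholm and Turova [9] obtained both signs in a growing population with fixed fitnesses, where edges are independent given the node types. In the model of [4] all nodes are alike and have the same age, so any correlation must come from the feedback between degrees and rates.

We show that biased growth and biased pruning have opposite effects. At fixed mean degree, and for stationary states whose degree statistics converge, we prove that the former alone gives nonpositive correlations and the latter alone nonnegative ones, whatever the rule (sections 3 and 5). For the main families of rules we remove the convergence assumption and prove that the signs are strict. We then let two power laws compete, in the homogeneous state reached from a random graph of large mean degree, and compute Pearson's coefficient to leading order (section 6). The main tool, developed in section 4, is that the two ends of an edge are asymptotically independent once we know the age of the edge and which end created it.

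## 2. Basic considerations

Consider an undirected network of $N$ nodes, without loops but with multiple edges allowed. Let $A_{ij}$ be the number of edges between $i$ and $j$, $k_i=\sum_jA_{ij}$, and $E$ the total number of edges. Write $\langle\cdot\rangle$ for the average over nodes and $\kappa=\langle k\rangle=2E/N$.

The rules are functions with $\pi(k)>0$ for $k\ge0$, $\sigma(k)>0$ for $k\ge1$, and $\sigma(0)=0$. Put $s(k)=\sigma(k)/k$. Given an integer $K\ge1$, let
$$u=K-\kappa/2,\qquad d=\kappa/2 .$$
Up to the unit of time, these are the linear global terms of [4] with $\kappa_{\max}=2K$. There are two kinds of event.

* *Births* occur at total rate $Nu$. An initiator $i$ is chosen with probability proportional to $\pi(k_i)$ and is joined to a uniformly chosen other node.
* *Deaths* occur at total rate $Nd$. An initiator $i$ is chosen with probability proportional to $\sigma(k_i)$ and loses a uniformly chosen edge.

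We speak of *random growth* when $\pi$ is constant and of *random pruning* when $\sigma(k)=k$. The chain on networks with $E\le NK$ is finite and irreducible, so it has a unique stationary state. The total rate of events is always $NK$.

Set $U=u/\langle\pi\rangle$, $D=d/\langle\sigma\rangle$ and $X_i=k_i-K$. The drift (expected rate of change) of $k_i$ is
$$v_i=U\pi(k_i)+g_i-D\sigma(k_i)-h_i,\qquad g_i=\frac{Nu-U\pi(k_i)}{N-1},\qquad h_i=D\sum_jA_{ij}s(k_j),\tag{1}$$
where $g_i$ and $h_i$ are the rates of gain and loss caused by other nodes. Note that $\langle v\rangle=2(K-\kappa)$.

All limits are for $N\to\infty$. We write w.h.p. for "with probability tending to one", and w.o.p. if the exceptional probability is smaller than every power of $N$. Let $L=N^{1/100}$ when $K$ is fixed and $L=K^{1/100}$ when $K$ grows as a power of $N$. The number $E$ is an autonomous Ehrenfest chain, and we always start it in its stationary law, $\mathrm{Bin}(NK,1/2)$. By Hoeffding's inequality, w.o.p.
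$$|E-NK/2|\le\eta NK,\qquad \eta=L/\sqrt{NK},\tag{2}$$
throughout any time interval of polynomial length. In every case considered below this gives $\kappa-K=o(1)$.

Choose an edge and an orientation uniformly. Let $J_{kl}$ be the probability that its ends have degrees $k+1$ and $l+1$, and let $q_k=\sum_lJ_{kl}$. The correlations are described by the quadratic form
$$\mathrm{Cov}(\phi)=\sum_{k,l}(J_{kl}-q_kq_l)\phi(k)\phi(l).$$
Pearson's coefficient is $r=\mathrm{Cov}(\mathrm{id})/\mathrm{Var}(q)$, where $\mathrm{id}(k)=k$.

For fixed $K$, we call the stationary state *settled* if two conditions hold. First, the empirical degree distribution converges in probability to a nonrandom law $p$. Second, $\langle k\rangle$, $\langle\pi\rangle$ and $\langle\sigma\rangle$ converge in probability to their averages under $p$, which are finite. This makes precise the assumption in [4] that a stationary degree distribution is reached. It places no further restriction on the tail of $p$.

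We use two martingale bounds. If an observable has jumps of size at most $x$, its martingale part has variance at most $NKx^2$ per unit time. Also, a martingale $M$ of symmetric $n\times n$ matrices, starting at zero, with jumps of norm at most 1 and predictable quadratic variation of norm at most $y$, satisfies Freedman's inequality [10]:
$$\mathbb P(\sup\|M\|\ge x)\le2n\exp\Big(-\frac{x^2}{2y+2x/3}\Big).\tag{3}$$
This is proved in discrete time and passes to our bounded-rate jump processes by discretisation.

## 3. Random pruning

When edges are removed at random, the whole mixing matrix can be computed.

**Theorem 1.** *Fix $K$, let $\sigma(k)=k$, and consider the stationary state.*

*(a) Let $\pi$ be arbitrary and suppose the state is settled, with law $p$. Put $z=\sum_k\pi(k)p_k$ and $\lambda_k=\frac K2(1+\pi(k)/z)$. Then $(k+1)p_{k+1}=\lambda_kp_k$. Let $q_k=(k+1)p_{k+1}/K$, and let $P_a$ be the semigroup of the chain that jumps from $k$ to $k+1$ at rate $\lambda_{k+1}$ and to $k-1$ at rate $k$. For every bounded $\phi$, in probability,*
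$$\mathrm{Cov}(\phi)\to-\int_0^\infty e^{-a}\big[(q-p)P_a\phi\big]^2da.\tag{4}$$
*The limit vanishes for all $\phi$ only if $\pi$ is constant.*

*(b) If $\pi$ is nondecreasing and $\pi(k)/k$ is nonincreasing for $k\ge1$, then the state is settled and (4) also holds for $\phi=\mathrm{id}$. Unless $\pi$ is constant, $r$ converges in probability to a strictly negative number.*

*Proof of (a).* Every edge dies at rate 1. At least half the nodes have degree at most $4K$, so $\langle\pi\rangle$ is bounded below. For fixed $k$, the empirical $p_k$ has jumps $O(1/N)$ and drift
$$\lambda_{k-1}p_{k-1}+(k+1)p_{k+1}-(\lambda_k+k)p_k+o(1).\tag{5}$$
The limit of (5) must vanish, which gives $(k+1)p_{k+1}=\lambda_kp_k$. If $f_k=\pi(k)p_k/z$ is the degree law of the initiator of a birth, this identity reads $q=(f+p)/2$. With $\delta=q-p$, the degrees at the ends of a new edge, not counting that edge, therefore have the law
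$$\tfrac12(f\otimes p+p\otimes f)=q\otimes q-\delta\otimes\delta.\tag{6}$$
Moreover $q_k\lambda_{k+1}=(k+1)q_{k+1}$, so $q$ is invariant for the generator $Q$ of $P_a$. The chain is recurrent, hence nonexplosive, since $\sum_{k\ge1}1/(kq_k)=\infty$.

We next write a rate equation for pairs, as in [7]. The initiator's degree is tight, so births that duplicate an existing edge occur at mean rate $o(N)$. Thus only $o(N)$ edges have a parallel partner, and events that change both ends of a surviving edge are negligible. Each $J_{kl}$ has jumps $O(1/N)$ and bounded drift. Hence the stationary processes $J(t)$ are tight coordinatewise, and every limit solves, for all real $t$,
$$\dot J=Q^{\mathsf T}J+JQ-J+q\otimes q-\delta\otimes\delta.\tag{7}$$
Integrating the derivative of $e^{-a}(\delta P_a)\otimes(\delta P_a)$ shows that
$$J^*=q\otimes q-\int_0^\infty e^{-a}(\delta P_a)\otimes(\delta P_a)\,da$$
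is a constant solution.

The difference $Y=J-J^*$ solves the homogeneous equation, and $\sum_{k,l}|Y_{kl}|$ is bounded in time. Put $S_n=\sum_{k,l<n}|Y_{kl}|$ and $b_n=\sum_l(|Y_{nl}|+|Y_{ln}|)$. The box $k,l<n$ can be entered only by a downward jump, of rate $n$, so $\dot S_n\le-S_n+nb_n$. Therefore
$$S_n(0)\le n\int_{-\infty}^0e^tb_n(t)\,dt .$$
These integrals are summable in $n$, so the right side tends to zero along a subsequence. Since $S_n$ increases with $n$, we get $J(0)=J^*$. The marginals are tight, so (4) follows. If the limit vanishes for all $\phi$, continuity at $a=0$ gives $\delta=0$. Then $f=p$, and $\pi$ is constant because every $p_k$ is positive.

*Proof of (b).* Let $c_\infty=\lim\pi(k)/k$. Then $\langle\pi\rangle\ge\max(\pi(0),c_\infty\kappa)$. When $\kappa\ge0.9K$, a node of degree $k$ consequently gains edges at rate at most $3k/4+C$, and the drift of $\langle k^m\rangle$ is at most $C_m-\langle k^m\rangle/8$. The event $\kappa<0.9K$ is exponentially unlikely, and the drift is always polynomial in $N$. By stationarity, $\mathbb E\langle k^m\rangle$ is bounded for every integer $m\ge1$.

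Take a subsequential limit $p(t)$, $t\in\mathbb R$, of the stationary degree process. By these moment bounds, for almost every $t$ it has mean $K$ and evolves by (5), with
$$\lambda_k=K/2+\nu(t)\pi(k),\qquad \nu(t)=\frac{K}{2\sum_k\pi(k)p_k(t)} .$$
The function $\nu$ is bounded and $c_\infty\nu\le1/2$. We show that it is constant by a small-gain argument, of the kind used for monotone systems with feedback [11].

Let $\nu_1\le\nu_2$ be its essential infimum and supremum. For a constant $\nu\in[\nu_1,\nu_2]$, the corresponding birth–death chain is ergodic, with law
$$p^\nu_k\propto\frac1{k!}\prod_{j<k}\big(K/2+\nu\pi(j)\big).$$
Let $Z(\nu)$ be the mean of $\pi$ under this law. The mean degree is $m(\nu)=K/2+\nu Z(\nu)$.

The rates grow at most linearly, so $p(t)$ is the law of the time-inhomogeneous chain. Couple that chain monotonically with the chains for $\nu_1$ and $\nu_2$, and let the starting time tend to $-\infty$. This places $p(t)$ stochastically between $p^{\nu_1}$ and $p^{\nu_2}$. As $\pi$ is nondecreasing, $\nu_2\le K/(2Z(\nu_1))$ and $\nu_1\ge K/(2Z(\nu_2))$. Hence
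$$\frac{m(\nu_2)}{Z(\nu_2)}\le\frac K{2Z(\nu_2)}+\frac K{2Z(\nu_1)}\le\frac{m(\nu_1)}{Z(\nu_1)}.$$
But $m/Z$ is the mean of $k/\pi(k)$ under the law proportional to $\pi(k)p^\nu_k$. This function of $k$ is nondecreasing and nonconstant, and these laws increase strictly with $\nu$ in likelihood ratio. So $m/Z$ is strictly increasing, and $\nu_1=\nu_2$. The equation $m(\nu)=K$ determines this constant uniquely, so the state is settled.

The moment bounds allow $\phi=\mathrm{id}$ on the left of (4). On the right we use dominated convergence, since $|\delta|\le q$ implies $|\delta P_a|\le q$. The integrand is continuous in $a$, and $\sum_kk\delta_k$ is the covariance of $\pi(k)$ and $k$ under $p$, divided by $2z$. This is positive unless $\pi$ is constant. ∎

As an example, take $\pi(k)=k+c$ with $c>0$, and put $\rho=K/(2K+2c)$. Then $\delta P_a\,\mathrm{id}=\frac{\rho}{1-\rho}e^{-(1-\rho)a}$ and $\mathrm{Var}(q)=[K(1-\rho)+\rho]/(1-\rho)^2$, so
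$$r\to-\frac{\rho^2}{(3-2\rho)\,[K(1-\rho)+\rho]}.\tag{8}$$
As $c\to0$ this tends to $-1/(4K+4)$.

## 4. The age of an edge

For nonlinear $\sigma$ the pair equation no longer closes. We shall instead compare whole histories that differ by one edge. Molloy, Surya and Warnke [12] compared trajectories in a related way, using switchings, for the degree-restricted random process.

Fix a window of time $[0,H]$. A *history* $\omega$ consists of the initial network and the list of events, each with its time, its edge and its initiator. Parallel edges are distinguished. Call an edge *young* if it is born in the window and is alive at time $H$. It is specified by $\ell=(i,j,t)$: its initiator, its other end and its birth time. Write $\omega\pm\ell$ for the history with this edge inserted or erased.

Given the initial network, the density of a history is $e^{-NKH}$ times the product of the rates of its events. Let $\Lambda(\ell,\omega)$ be the density of $\omega+\ell$ divided by that of $\omega$. Since $\pi,s>0$, erasing a young edge from a possible history leaves a possible history. A change of variables therefore gives, for bounded $\Phi$,
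$$\mathbb E\sum_{\ell\ \mathrm{young}}\Phi(\ell,\omega-\ell)=\mathbb E\sum_{i\ne j}\int_0^H\Phi(\ell,\omega)\Lambda(\ell,\omega)\,dt.\tag{9}$$
This is an instance of the Georgii–Nguyen–Zessin formula [13].

Write $\nabla\phi(k)=\phi(k+1)-\phi(k)$ and set
$$f_i=\frac{\pi(k_i)}{\langle\pi\rangle},\qquad x_i=\frac{\nabla\pi(k_i)}{N\langle\pi\rangle},\qquad y_i=\frac{\nabla\sigma(k_i)}{N\langle\sigma\rangle}.$$
Define the weight
$$w_i(t,\tau)=\prod_{\text{births}}\frac{[\pi(k_i+1)/\pi(k_i)]^{I_i}}{1+x_i}\prod_{\text{deaths}}\frac{[s(k_i+1)/s(k_i)]^{I_i}}{1+y_i}.$$
The products run over all events in $(t,\tau]$, every quantity is evaluated just before the event, and $I_i$ indicates that $i$ is its initiator.

Inserting $\ell$ raises $k_i$, $k_j$ and $E$ by one after time $t$. Comparing the rates event by event gives the exact formula
$$\begin{aligned}\Lambda(\ell,\omega)={}&\frac{u(t)f_i(t)}{N-1}\,w_i(t,H)\,w_j(t,H)\\&\times\prod_{\text{births}}\Big(1-\frac1{NK-E}\Big)\frac{(1+x_i)(1+x_j)}{1+x_i+x_j}\prod_{\text{deaths}}\Big(1+\frac1E\Big)\frac{(1+y_i)(1+y_j)}{1+y_i+y_j},\end{aligned}\tag{10}$$
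with products over $(t,H]$. We shall see that the second line is close to one, so that $\Lambda$ factorises over the two ends.

We also need the evolution of $w_i(t,\tau)$ in $\tau$. Multiply the rate of each possible event by the factor it contributes to $w_i$. The weighted birth rates sum to $Nu$, and the weighted death rates sum to $Nd-Ds(k_i+1)/(1+y_i)$. The drift of $w_iX_i$ is therefore
$$w_i\Big[\frac{U\pi(k_i+1)+g_i}{1+x_i}-\frac{Ds(k_i+1)(k_i+X_i)+h_i}{1+y_i}\Big].$$
In both our applications, dropping $x_i$ and $y_i$ changes the average over nodes by $O(1/N)$. What remains is
$$w_i\big[v_i+U\nabla\pi(k_i)-Dk_i\nabla s(k_i)-Ds(k_i+1)X_i\big],\tag{11}$$
where $k\nabla s(k)=0$ at $k=0$.

We consider two regimes, each with its own node observables $\phi_i,\psi_i$.

**(S)** The rules are arbitrary, and $K$, $H$ and a cutoff $M$ are fixed. For some $c_0>0$, w.h.p.
$$\langle\sigma\rangle\ge c_0\quad\text{throughout the window.}\tag{12}$$
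Let $n_i$ count the edges that touch $i$ at some time in the window. The observables are $\phi_i=\phi(k_i(H))\mathbf 1\{n_i\le M\}$ and likewise $\psi_i$, for fixed functions $\phi,\psi$.

**(L)** The rules are $\pi(k)=(k+1)^\alpha$ and $s(k)=k^{\beta-1}$. For a fixed $\varepsilon>0$ we have $N^\varepsilon\le K\le N^{2/5}$, and $H=2\log K$. W.o.p., for all $i$ and all $\tau\le H$,
$$|X_i(\tau)|\le L\sqrt K,\qquad |n_i^\pm(\tau)-K\tau/2|\le L^2\sqrt K,\tag{13}$$
where $n_i^+(\tau)$ and $n_i^-(\tau)$ count the births and deaths initiated by $i$ in $[0,\tau]$. Each of the observables $\phi_i,\psi_i$ is either $1$ or $X_i(H)$.

**Lemma 1.** *Put $F_t(\phi)=\langle f(t)w(t,H)\phi\rangle$ and $G_t(\psi)=\langle w(t,H)\psi\rangle$. In either regime,*
$$\Delta(\omega):=\frac2{NK}\sum_{\ell=(i,j,t)\ \mathrm{young}}\phi_i(\omega-\ell)\,\psi_j(\omega-\ell)-\int_0^HF_t(\phi)G_t(\psi)\,dt$$
*tends to zero in probability.*

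*Proof.* Let $\mathcal G_1$ be the set of histories with at most $2NKH$ events that satisfy (2) and, according to the regime, (12) or (13). Define $\mathcal G_2$ in the same way, with (2), (12) and (13) relaxed by a factor of two. If $\omega\in\mathcal G_1$ and $\ell$ contributes a nonzero term to the sum, then $\omega-\ell\in\mathcal G_2$ for large $N$.

On $\mathcal G_2$, for all nodes in (L) and for those with $n_i\le M$ in (S), we have
$$f_i,w_i=O(1),\qquad x_i,y_i=O\big(1/(NK)\big),\qquad \phi_i,\psi_i=O(B),$$
where $B=1$ in (S) and $B=L\sqrt K$ in (L). In (S) this follows from the lower bounds on $\langle\pi\rangle$ and $\langle\sigma\rangle$.

In (L), a birth initiated by $i$ contributes $(\alpha+O(L/\sqrt K))/K$ to $\log w_i$ through its numerator. A death initiated by $i$ contributes the same with $\beta-1$ in place of $\alpha$. Also $NKx_i=\alpha+O(L/\sqrt K)$ and $NKy_i=\beta+O(L/\sqrt K)$. Counting events by (13), and using $\alpha+(\beta-1)-\alpha-\beta=-1$, we obtain
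$$w_i(t,\tau)=e^{-(\tau-t)/2}\big[1+O(L^2/\sqrt K)\big],\qquad f_i=1+O(L/\sqrt K).\tag{14}$$

Consider the second line of (10). Each of its $O(NKH)$ fractions in $x$ or $y$ equals $1+O((NK)^{-2})$. The product of the factors involving $E$ has logarithm
$$\frac2{NK}(\#\text{deaths}-\#\text{births})+O(H\eta)=O(H\eta),$$
by (2). Hence, on $\mathcal G_2$ and whenever $\phi_i\psi_j\neq0$,
$$\Lambda(\ell,\omega)=\frac K{2N}f_i(t)\,w_i(t,H)\,w_j(t,H)\,[1+O(H\eta)].\tag{15}$$

For such $\omega$ and $\ell$ we also claim that
$$|\Delta(\omega+\ell)-\Delta(\omega)|=O(HB^2/N).\tag{16}$$
In the sum defining $\Delta$, only the $O(K)$ terms at $i$ or $j$ change, and each is $O(B^2/(NK))$. In $F$ and $G$, the nodes $i$ and $j$ contribute $O(B/N)$ both before and after the insertion. The averages $\langle\pi\rangle$ and $\langle\sigma\rangle$ change by a relative amount $O(1/(NK))$. For any other contributing node, each factor of its weight thus changes by a relative amount $O((NK)^{-2})$, and there is one new factor $1+O(1/(NK))$. So $F$ and $G$, which are $O(B)$, change by $O(B/N)$. This proves (16).

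We now test (9) against a function of $\Delta$ itself, as in Stein's method for concentration [14]. Let $\chi(x)=\max(-1,\min(1,x))$ and
$$\Phi(\ell,\omega)=\frac2{NK}\,\phi_i(\omega)\psi_j(\omega)\,\mathbf 1_{\mathcal G_2}(\omega)\,\chi\big(\Delta(\omega+\ell)\big).$$
On $\mathcal G_1$, the expression averaged on the left of (9) is $\chi(\Delta)$ times the sum in $\Delta$. By (15) and (16), the one on the right is $\chi(\Delta)$ times the integral in $\Delta$, up to $O(HB^2[H\eta+HB^2/N])$. This error also covers the missing terms $i=j$. Off $\mathcal G_1$ both expressions are $O(HB^2)$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal G_1}\Delta\,\chi(\Delta)\big]=O\Big(HB^2\big[\mathbb P(\mathcal G_1^c)+H\eta+HB^2/N\big]\Big).$$
This tends to zero in (S). In (L) the first term is negligible, and the other two are $H^2L^3\sqrt{K/N}$ and $H^2L^4K^2/N$, which vanish because $K\le N^{2/5}$. Since $x\chi(x)=\min(x^2,|x|)$, the lemma follows. ∎

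The identity $4FG=(F+G)^2-(F-G)^2$ shows the two competing effects. The ends of an edge share its age, which makes them alike. They played different roles in its birth, which makes them differ.

## 5. Random growth

If $\pi$ is constant then $F=G$, and only the first effect survives.

**Theorem 2.** *Fix $K$, let $\pi$ be constant, and consider the stationary state.*

*(a) Let $\sigma$ be arbitrary and suppose the state is settled. For every bounded $\phi$ and every $\epsilon>0$, w.h.p. $\mathrm{Cov}(\phi)\ge-\epsilon$.*

*(b) If $\sigma(k)=k^\beta$ with $\beta>0$, the same holds without assuming that the state is settled. If moreover $\beta\ne1$, there is a constant $c(K,\beta)>0$ such that w.h.p. $r\ge c(K,\beta)$.*

*Proof of (a).* We use only three facts:

1. the degree of a given node is uniformly integrable;
2. $\langle\sigma\rangle$ is bounded in probability;
3. condition (12) holds for every fixed $H$.

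The first holds because this degree converges both in law and in expectation. The second is part of being settled. For the third, choose $k\ge1$ with $p_k>0$. Each event changes the empirical $p_k$ by at most $2/N$, so convergence on a sufficiently fine finite grid of times keeps it above $p_k/2$ throughout the window.

Given $\epsilon'>0$, the first two facts provide $\gamma>0$ such that the expected number of edges whose current death rate is below $\gamma$ is at most $\epsilon'N$. The expected number $y(\tau)$ of edges surviving from time zero then satisfies $\dot y\le-\gamma(y-\epsilon'N)$. So for large $H$, all but a small fraction of the edges at time $H$ are young.

Each node gains edges at rate $2u\le2K$, so $n_i$ is also uniformly integrable. For large $M$, therefore, the cutoff removes only a small fraction of the edges.

Let $\bar\phi=\sum_kq_k\phi(k)$ at time $H$. Then $\mathrm{Cov}(\phi)$ is the average over edges of the product of the values of $\phi-\bar\phi$ at the two ends. Apply Lemma 1 to the four pairs formed from $\phi$ and $1$. By bilinearity,
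$$\mathrm{Cov}(\phi)=\int_0^H\big\langle w(t,H)\,(\phi-\bar\phi)\,\mathbf 1\{n\le M\}\big\rangle^2dt+\text{error}.\tag{17}$$
The error is arbitrarily small in probability if we choose $H$, then $M$, then $N$ large. The integral is nonnegative.

*Proof of (b).* We first bound the moments. If $\beta\le1$ then $\langle k^\beta\rangle\le\kappa$. If $\beta\ge1$, Chebyshev's association inequality gives $\kappa\langle k^\beta e^{\gamma k}\rangle\ge\langle k^\beta\rangle\langle ke^{\gamma k}\rangle$ for $\gamma>0$. In both cases the drift of $\langle e^{\gamma k}\rangle$ is at most
$$\Big\langle\Big[2K(e^\gamma-1)-\tfrac12(1-e^{-\gamma})k^{\min(\beta,1)}\Big]e^{\gamma k}\Big\rangle\le C_\gamma-\langle e^{\gamma k}\rangle.\tag{18}$$
So $k_i$ and $n_i$ have bounded exponential moments of all orders, and w.h.p. $\max_in_i=o(\log N)$ on any fixed window. After stopping at such a level, $\langle e^{\gamma k}\rangle$ has jumps $O(N^{-3/4})$, and its martingale part tends to zero. Integrating (18) from the distant past shows that w.h.p. $\langle e^{\gamma k}\rangle\le C_\gamma+1$ throughout any fixed window.

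The fraction of nonisolated nodes is at least $\kappa^2/\langle k^2\rangle$. It follows that w.h.p. $\langle\sigma\rangle$ and $D$ stay between positive constants, and that a fixed positive fraction of the nodes have degrees in a fixed range $[1,M_0]$. This establishes the three facts, and with them the first assertion. By the Cauchy–Schwarz inequality and the moment bounds, (17) also holds for $\phi=\mathrm{id}$.

For strictness we keep only the youngest edges. Let $m_i$ count the edges that touch $i$ during $[H-1,H]$. The running count increases at rate at most $2K$, so the same martingale argument gives $\langle e^{\gamma m}\rangle\le C'_\gamma$ w.h.p. Within this interval $w_i\le2^{\beta m_i}$, since $x_i=0$ and $y_i\ge0$. We may therefore remove the cutoff there. For any fixed $a_0\in(0,1)$,
$$\mathrm{Cov}(\mathrm{id})\ge\int_0^{a_0}\big(\xi\langle w\rangle+\langle wX\rangle\big)^2da-o(1)\tag{19}$$
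in probability, where $w=w(H-a,H)$ and $\xi=K-\sum_kkq_k$.

During $[H-a,H]$ only a fraction $O(a)$ of the nodes initiate a death. Every other node has $|w_i-1|\le Ca(m_i+1)^\beta$. By Cauchy–Schwarz, $\langle(w-1)^2\rangle=O(a^{1/2})$ for $w=w(H-a,\tau)$ and all $\tau$ in this interval. Also $\langle v^2\rangle=O(1)$, because
$$\langle h^2\rangle\le\frac{D^2}N\sum_{i,j}A_{ij}\,k_i\,s(k_j)^2\le D^2\langle k^3+k\,s(k)^4\rangle .$$
By (11), the drift of $\langle(w-1)X\rangle$ is then $-\Gamma(\tau)+O(a^{1/4})+o(1)$, where
$$\Gamma=D\big[\langle k\nabla s(k)\rangle+\langle s(k+1)(k-\kappa)\rangle\big].$$
Both terms have the sign of $\beta-1$, since $s$ is monotone. The first is bounded away from zero by the nodes with degrees in $[1,M_0]$. So $\Gamma$ has a fixed sign, and $c_1\le|\Gamma|\le C_1$ for positive constants depending only on $K$ and $\beta$.

The martingale part of $\langle(w-1)X\rangle$ vanishes as before, and $\langle X\rangle=o(1)$. Put $\Psi(a)=\int_{H-a}^H\Gamma\,d\tau$. For small $a_0$ and each $a\le a_0$, w.h.p. $\langle w\rangle\ge1/2$ and
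$$\xi+\frac{\langle wX\rangle}{\langle w\rangle}=\xi-\Psi(a)+O(a_0^{5/4})+o(1).$$
The integrand of (19) is w.h.p. uniformly bounded, so these estimates can be integrated over $a$. Since $\Psi$ is monotone with $|\Psi'|\ge c_1$, the norm of $\xi-\Psi$ in $L^2(0,a_0)$ is at least $c_1a_0^{3/2}/\sqrt{12}$, whatever the value of $\xi$. The error has norm $O(a_0^{7/4})+o(1)$. For a sufficiently small fixed $a_0$, (19) is thus w.h.p. bounded below by a positive constant. As $\mathrm{Var}(q)$ is w.h.p. bounded above, the theorem follows. ∎

The direction of the bias does not matter. For $\beta>1$ an old edge suggests that both its ends have had low degrees, and for $\beta<1$ that both have had high degrees.

## 6. The change of sign

We now let both biases act together, in networks of large mean degree.

**Theorem 3.** *Let $\pi(k)=(k+1)^\alpha$, and let $\sigma(k)=k^\beta$ for $k\geq1$, with real exponents satisfying $\alpha<\beta+1$. Fix $\varepsilon>0$ and suppose that*
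$$N^\varepsilon\le K\le N^{2/5},\qquad(\log N)^2\le T\le N^{1/\varepsilon}.$$
*Start from a network with $\mathrm{Bin}(NK,1/2)$ edges, placed independently and uniformly. Then at time $T$, in probability,*
$$\frac{\langle k^2\rangle-\kappa^2}K\to\frac2{1+\beta-\alpha},\qquad Kr\to\frac{(\beta-1)^2-\alpha^2}{2(1+\beta-\alpha)(2+\beta-\alpha)}.\tag{20}$$
*In particular, the network is w.h.p. assortative if $|\beta-1|>|\alpha|$ and disassortative if $|\beta-1|<|\alpha|$.*

Write $b=\beta-1$ and $\theta=(1+\beta-\alpha)/2>0$. We first show that the network remains homogeneous.

**Lemma 2.** *Under these assumptions, w.o.p. the following hold at all times up to $T$: $\max_i|X_i|\le L\sqrt K$, and $v_i=-\theta X_i+R_i$ with $\langle R^2\rangle^{1/2}=O(L^2)$ and $\langle R\rangle=o(1)$.*

*Proof.* Stop the process when (2) or the bound on $X$ first fails. Before then $\langle X\rangle=o(1)$, and Taylor expansion gives
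$$U\pi(k_i)=\frac K2+\frac\alpha2X_i+O(L^2),\qquad Ds(k_i)=\frac12+\frac{bX_i}{2K}+O\Big(\frac{L^2}K\Big),\qquad g_i=\frac K2+o(1).\tag{21}$$
Define the matrix $W$ by $W_{ij}=A_{ij}-K/N$. Substituting (21) in (1) gives
$$v_i=-\theta X_i+R_i,\qquad R_i=-\frac b{2K}(WX)_i+O(L^2).\tag{22}$$

Each pair of nodes gains an edge at rate $(K/N)[1+O(L/\sqrt K)]$, and each edge dies at rate $1+O(L/\sqrt K)$. So the drift of $W$ is $-W$ plus a symmetric matrix whose absolute row sums are $O(L\sqrt K)$. Its martingale part has jumps of norm one and a diagonal predictable quadratic variation, growing at rate $O(K)$.

By (3), w.o.p. this martingale oscillates by $O(L^{1/3}\sqrt K)$ on every unit interval up to $T$, and so does the martingale part of every $X_i$. Integration by parts gives the same bound for their convolutions with a decaying exponential. Since $A(0)$ is a sum of $NK$ independent terms, (3) also gives this bound for $\|W(0)\|$ and $|X_i(0)|$.

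Variation of constants now yields $\|W\|_{2\to2}=O(L\sqrt K)$, while $\|W\|_{\infty\to\infty}\le3K$. Take $m=300/\varepsilon$, so that $N^{1/m}\le L^{1/3}$. By Riesz–Thorin interpolation, $\|W\|_{m\to m}=o(K)$. In the norm $\|X\|_m=\langle|X|^m\rangle^{1/m}$, variation of constants in (22) gives
$$\sup\|X\|_m\le O(L^{1/3}\sqrt K)+o(1)\sup\|X\|_m ,$$
with suprema up to and including the stopping time. Therefore
$$\max_i|X_i|\le N^{1/m}\|X\|_m=O(L^{2/3}\sqrt K),$$
and w.o.p. the process is not stopped before $T$. The bound on $\langle R^2\rangle$ follows from (22) and the bound on $\|W\|_{2\to2}$. Finally, $\langle R\rangle=\langle v\rangle+\theta\langle X\rangle=o(1)$. ∎

*Proof of Theorem 3.* Let $V=\langle X^2\rangle/K$. Each event changes two degrees by one, so the drift of $V$ is
$$2\langle Xv\rangle/K+2=-2\theta V+2+O(L^3/\sqrt K).$$
Its jumps are $O(L/(N\sqrt K))$. By (3), w.o.p. its martingale part oscillates by $O(L^2/\sqrt N)$ on every unit interval. Hence $V=1/\theta+o(1)$ uniformly on $[T/2,T]$. This proves the first limit in (20). Since $k_i/\kappa\to1$ uniformly, it also gives
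$$\mathrm{Var}(q)=K\big(1/\theta+o(1)\big).\tag{23}$$

Take $H=2\log K$ and relabel $[T-H,T]$ as $[0,H]$. By (21), each node initiates births, and also deaths, at rate $K/2+O(L\sqrt K)$. Together with (3) and Lemma 2 this gives (13), so we are in regime (L). We stop all martingales below if (2), (13) or the bounds just obtained fail.

Every edge dies at rate at least $3/4$. The expected fraction of edges at time $H$ that are not young is thus $O(K^{-3/2})$. They contribute $O(L^2K^{-1/2})=o(1)$ in expectation to the edge averages that define $\mathrm{Cov}(\mathrm{id})$.

Fix a birth time $t$ and, for $0\le a\le H-t$, put
$$\hat F(a)=e^{a/2}\langle f(t)\,w(t,t+a)\,X(t+a)\rangle,\qquad \hat G(a)=e^{a/2}\langle w(t,t+a)\,X(t+a)\rangle .$$
By (14), both have the form $\langle\bar wX\rangle$ with $\bar w_i=1+O(L^2/\sqrt K)$. We also have $U\nabla\pi(k_i)=\alpha/2+O(L/\sqrt K)$ and $Dk_i\nabla s(k_i)=b/2+O(L/\sqrt K)$. So (11) and (21) give the drift of $\langle\bar wX\rangle$ as
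$$\Big\langle\bar w\Big[-\theta X+R+\frac{\alpha-b}2-\frac{bX^2}{2K}\Big]\Big\rangle+O\Big(\frac{L^3}{\sqrt K}\Big).$$
The neighbours enter only through $R$, and their effect averages out:
$$\langle\bar wR\rangle=\langle R\rangle+O(L^4/\sqrt K)=o(1).$$
Using $V=1/\theta+o(1)$, the drift is therefore
$$-\theta\big(\langle\bar wX\rangle-\mu\big)+o(1),\qquad \mu=\frac{\alpha-b}{2\theta}-\frac b{2\theta^2}.$$

The jumps of $\langle\bar wX\rangle$ are $O(1/N)$, so its martingale part has variance $O(K/N)$ per unit time. The initial values are $\hat G(0)=o(1)$ and $\hat F(0)=\alpha V+o(1)=\alpha/\theta+o(1)$. Consequently
$$\hat G(a)=\mu(1-e^{-\theta a})+o(1),\qquad \hat F(a)=\hat G(a)+\frac\alpha\theta e^{-\theta a}+o(1).\tag{24}$$
On the event that nothing is stopped, these errors are small in mean square, uniformly in $t$ and $a$.

For $a=H-t$ we have $F_t(X)=e^{-a/2}\hat F(a)$ and $G_t(X)=e^{-a/2}\hat G(a)$. Both $F_t(1)$ and $G_t(1)$ equal $e^{-a/2}(1+o(1))$. Now let $\hat F,\hat G$ denote the limiting functions in (24). Lemma 1 gives
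$$\mathrm{Cov}(\mathrm{id})\to\int_0^\infty e^{-a}\hat F\hat G\,da-\Big(\int_0^\infty e^{-a}\frac{\hat F+\hat G}2\,da\Big)^2 .$$
If $a$ is regarded as an exponential variable of mean one, this is the variance of $(\hat F+\hat G)/2$ minus the mean square of $(\hat F-\hat G)/2$. Here
$$\frac{\hat F+\hat G}2=\mu+\frac{b(1+\theta)}{2\theta^2}e^{-\theta a},\qquad\frac{\hat F-\hat G}2=\frac\alpha{2\theta}e^{-\theta a}.$$
The variable $e^{-\theta a}$ has mean square $1/(1+2\theta)$ and variance $\theta^2/[(1+\theta)^2(1+2\theta)]$. Hence
$$\mathrm{Cov}(\mathrm{id})\to\frac{b^2}{4\theta^2(1+2\theta)}-\frac{\alpha^2}{4\theta^2(1+2\theta)}.\tag{25}$$
Dividing by (23) proves (20). ∎

There are two independent checks on this formula. At $\alpha=\beta=1$ it gives $Kr\to-1/4$, in agreement with (8) for small $c$ and large $K$.

The second concerns the lines $\beta-1=\pm\alpha$ on which it vanishes. If $U$ and $D$ are held constant, the ratio of the birth rate of an edge to its death rate is proportional to
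$$\frac{\pi(k_i)+\pi(k_j)}{s(k_i+1)+s(k_j+1)} .$$
On the two lines this ratio equals $1$ and $\pi(k_i)\pi(k_j)$, respectively. That simplified dynamics then satisfies detailed balance, and its stationary law given the degrees is the loopless configuration model.

## 7. Discussion

In the regimes covered by our theorems, degree correlations have two sources.

**i)** Biased growth gives the ends of a new edge different degree laws. With random pruning, stationarity forces the average of those two laws to be the law $q$ found at the end of an existing edge. Only their difference matters, as in (6), and the result is disassortative.

**ii)** Biased pruning makes the age of an edge informative about the degrees at both its ends. With random growth the result is assortative, although no node ever selects a partner by degree.

For highly connected networks, (25) shows that the two effects enter with the same coefficient and opposite signs. The conclusion of [4] therefore holds for random pruning but fails for increasing $\sigma$ in general. It fails even with superlinear attachment, for instance at $\alpha=3/2$ and $\beta=3$. The argument in [4] was framed for strongly heterogeneous networks, whereas the strictly assortative examples proved here have light-tailed degrees.

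For settled states, the results also give tests of the mechanism. Under random pruning, $\lambda_k=(k+1)p_{k+1}/p_k$, so (4) predicts the whole mixing matrix from the degree distribution with no free parameters. An observable with positive limiting covariance rules out random pruning, and one with negative limiting covariance rules out random growth.

Several questions remain open. Theorem 3 describes the state reached from a random graph over polynomial times, and this state may be only metastable. We have not treated the starlike phase or the version of the model that forbids multiple edges. We conjecture that $r$ has the sign of $|\beta-1|-|\alpha|$ in settled states at every fixed $K$, but at fixed $K$ our proofs require one of the two rules to be random.
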